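\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\CET}{\mathsf{C}_{\mathrm{ET}}}
\newcommand{\CCR}{\mathsf{C}_{\mathrm{CR}}}
\allowdisplaybreaks

\begin{document}

\title{Exponentially Many Secret Bits from Limited Entanglement in a Multiple Access Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many message bits a limited resource shared by two transmitters can protect on a classical multiple-access wiretap channel (MAC-WTC) whose unassisted secrecy capacity is zero. Fix a tolerance $0<\epsilon\le1/8$ on the error probability and on the total-variation leakage of every message, and leave the block length free. Then $k$ bits of common randomness or private conferencing protect at most $(k+2)/(1-2\epsilon)$ bits, as in Shannon's bound on the key length. We construct one such channel, with input alphabets of sizes four and two, on which an entangled state of $k$ qubits per transmitter protects $2^{\Omega(k/\log(1/\epsilon))}$ bits for all large $k$. No channel of zero secrecy capacity allows more than $17\cdot2^k+4$ bits, so this growth is optimal up to the constant in the exponent. On the same channel, the semantically secure sum capacity at entanglement rate $\theta\le1$ lies between constant multiples of $\sqrt{\theta/\log(2/\theta)}$ and $\sqrt\theta$, whereas common randomness of rate $\theta$ gives at most $\theta$. The main tool is a simulation lemma showing that the unassisted secrecy capacity is exactly zero, against jamming sequences with arbitrary memory.
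\end{abstract}

\section{Introduction}
\label{sec:intro}
Shannon proved that a secret key of $k$ bits can hide no more than $k$ message bits~\cite{Shannon}. Wiretap coding avoids this limit when the channel favors the legitimate receiver~\cite{Wyner,CK}. On a multiple-access wiretap channel (MAC-WTC) there is a further source of secrecy, namely a resource that the transmitters share with each other and not with the receiver. Such a resource lets them coordinate their jamming~\cite{TekinYener}, and it can make secure communication possible where it was impossible before. Wiese and Boche~\cite{WieseBoche} gave achievable regions under limited common randomness (CR) and conferencing, with an example in which their region is trivial without these resources and nontrivial with them. Li and Chen~\cite{LiChen} studied how much CR removes the secrecy penalty in Gaussian networks.

Entanglement between the transmitters of a classical network was considered by Quek and Shor~\cite{QuekShor}. Leditzky \emph{et al.}~\cite{Leditzky} used nonlocal games to show that it can raise the sum capacity of a multiple-access channel (MAC). Seshadri \emph{et al.}~\cite{Seshadri} sharpened that separation, and Pereg \emph{et al.}~\cite{Pereg} gave general coding theorems. Yao and Jafar~\cite{YaoJafar} found unbounded gains when the transmitters have causal state information, and showed that without a state the gain is at most a factor equal to the number of users. These results involve no eavesdropper.

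ZivariFard and Wang~\cite{ZW} introduced the MAC-WTC with entangled transmitters. In their example, entanglement achieves the secure sum rate $2\log3\approx3.17$, while CR achieves at most $3.02$. The gap is inherited from the underlying MAC. They also define the secrecy capacity under a limit on the dimension of the shared state and give an inner bound for it~\cite[Sec.~III-B]{ZW}. That definition raises a question with no counterpart for the ordinary MAC, where CR does not affect the capacity. How much secrecy is a given amount of entanglement worth, compared with the same amount of CR?

We study this question for channels of zero unassisted secrecy capacity, so that every secret bit is due to the shared resource. For a fixed tolerance $\epsilon\le1/8$ on error and leakage, we prove the following.
\begin{itemize}
\item On every such channel, $k$ classical bits protect $O(k)$ message bits, and $k$ entangled qubits per transmitter protect $O(2^k)$, whatever the block length (Theorem~\ref{thm:converse}).
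\item On one explicit channel, $k$ entangled qubits per transmitter protect $2^{\Omega(k)}$ bits (Theorem~\ref{thm:example} and Corollary~\ref{cor:exp}). The constant in the exponent depends on $\epsilon$, and the block length is also exponential in $k$.
\item On that channel, the secrecy capacity at a small entanglement rate $\theta$ is of order $\sqrt\theta$, up to a factor $\sqrt{\log(2/\theta)}$. At CR rate $\theta$ it is at most $\theta$ (Theorem~\ref{thm:rate}). The ratio of the two capacities is therefore unbounded as $\theta\to0$.
\end{itemize}
To our knowledge, this is the first example of a classical channel of zero secrecy capacity on which the secure message length grows faster than linearly in the size of the shared state. Quantum data locking~\cite{Locking,FHS} also hides long messages with a short resource. However, it uses a key known to the receiver and a quantum ciphertext, and it assumes that the message has high entropy. Here the channel, the receiver and the eavesdropper are classical, and secrecy holds for every message.

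Our encoder uses a known idea from quantum sampling: a distribution whose amplitudes form a low-rank matrix can be generated from a small entangled state. This can take exponentially fewer qubits than classical bits~\cite{ASTVW}; see also~\cite{Winter,JSWZ}. A sampling separation does not by itself give a coding separation, because classical transmitters need not imitate the quantum distribution. The main work is to build a channel that rewards arbitrarily weak correlation between the inputs to first order and still gives no secrecy at all to independent inputs, with any memory. We prove the second property by an adaptive simulation of the legitimate receiver.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:simulation} presents the two lemmas behind the simulation, and Section~\ref{sec:conclusion} lists what remains open. The theorems and lemmas are proved in the appendices.

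\textit{Notation:} Logarithms are in base two, $h$ is the binary entropy function, and $[n]\triangleq\{1,\dots,n\}$. We write $\bbH$, $\bbI$, $\bbD$ and $\bbV$ for entropy, mutual information, relative entropy and total variation distance, the last normalized to lie in $[0,1]$. Classical random variables take finitely many values. For a sequence, $Z^t\triangleq(Z_1,\dots,Z_t)$ and $Z_{t+1}^n\triangleq(Z_{t+1},\dots,Z_n)$. Channel outputs are conditionally independent of messages and auxiliary variables given the channel inputs.

\section{Problem Statement}
\label{sec:problem}
Let $W_{YZ|X_1X_2}$ be a discrete memoryless MAC-WTC. Transmitter~$i$ chooses $X_i$, the legitimate receiver observes $Y$, and the eavesdropper observes $Z$. Neither observer has access to the shared resource. Local randomness is free.

\begin{definition}[Secrecy Code]
An $(n,\ell,\epsilon)$ code consists of message sets with $\log|\mathcal M_1||\mathcal M_2|=\ell$, a distribution of $(X_1^n,X_2^n)$ for each value of $M\triangleq(M_1,M_2)$, and a decoder acting on $Y^n$, such that:
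\begin{itemize}
\item the error probability is at most $\epsilon$ when $M$ is uniform;
\item there is a distribution $q$ with $\bbV(p_{Z^n|M=m},q)\le\epsilon$ for every message pair $m$.
\end{itemize}
\end{definition}
Unless stated otherwise, $M$ is uniform. We put $V_i\triangleq(M_i,X_i^n)$.

\begin{definition}[Shared Resources]
A code \emph{uses $k$ qubits} if
\[
p(x_1^n,x_2^n|m_1,m_2)=\operatorname{Tr}\Big[\big(L^{(m_1)}_{x_1^n}\otimes L^{(m_2)}_{x_2^n}\big)\Psi_{E_1E_2}\Big]
\]
for local positive operator-valued measures (POVMs) and a state $\Psi_{E_1E_2}$ whose local dimensions are at most $2^k$. A code \emph{uses $k$ classical bits} if $V_1$ and $V_2$ are conditionally independent given some variable $S$ with $\bbH(S)\le k$.
\end{definition}

\begin{remark}[Classical Resources]
The classical definition covers secret CR of entropy $k$. It also covers a private, interactive conference of $k$ bits in total, with $S$ the transcript. A separable state of local dimension $2^k$ is a mixture of at most $2^{4k}$ product states by Carath\'eodory's theorem, so it amounts to at most $4k$ classical bits.
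\end{remark}

\begin{definition}[Secrecy Capacities]
Following~\cite{ZW}, a rate pair is achievable if both the error probability and $\max_{p_M}\bbI(M;Z^n)$ can be made to vanish as $n\to\infty$. We denote the supremum of the achievable sum rates by $\CET(\theta)$ for codes that use $n\theta$ qubits, and by $\CCR(\theta)$ for codes that use $n\theta$ classical bits. A \emph{zero-secrecy channel} is one with $\CCR(0)=0$, that is, one on which unassisted transmitters achieve no positive rate.
\end{definition}

\section{Main Results}
\label{sec:main}
\subsection{Upper Bounds for Zero-Secrecy Channels}
\begin{theorem}
\label{thm:converse}
Consider an $(n,\ell,\epsilon)$ code for a zero-secrecy channel, with $\epsilon<1/2$.
\begin{enumerate}
\item If the code uses $k$ classical bits, then $(1-2\epsilon)\ell\le k+2$.
\item If the code uses $k$ qubits and $\epsilon\le1/8$, then $\ell\le17\cdot2^k+4$.
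\item Suppose the eavesdropper's channel factorizes, in the sense that
\begin{equation}
W_{Z|X_1X_2}(z|x_1,x_2)=f_z(x_1)\,g_z(x_2)\label{eq:factor}
\end{equation}
for nonnegative functions $f_z,g_z$. If the code uses $k$ qubits, then $(1-2\epsilon)\ell\le k+2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:converse}. Part~1 is Shannon's argument adapted to this setting. Part~2 replaces the shared state by a classical description of a nearby pure state, as in the simulation of quantum messages in~\cite{Kremer}. Part~3 applies, for instance, to an eavesdropper who taps the two inputs through separate channels. It shows that an example in which entanglement beats Shannon's bound needs interference between the inputs at the eavesdropper.

\subsection{Example}
\subsubsection{Channel Model}
The inputs are $X_1=(D,A)\in\{\pm1\}^2$ and $X_2=B\in\{\pm1\}$. We think of $D$ as data and of $A,B$ as jamming signs. In each channel use, $N\in\{\pm1\}$ denotes fresh noise with $\bbP(N=1)=3/4$. For $p\in[0,1]$, let
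\[
G_p(D)\triangleq\begin{cases}DN&\text{with probability }p,\\0&\text{with probability }1-p.\end{cases}
\]
We call a nonzero output a \emph{glimpse} of $D$. A glimpse of a uniform sign carries $\kappa\triangleq1-h(1/4)\approx0.1887$ bits.

In the channel $W^\star$, the legitimate receiver observes $Y=G_{1/2}(D)$. The eavesdropper observes a label $T\in[7]$, drawn independently of the inputs, together with the corresponding entry of Table~\ref{table:eve}. The two outputs use independent noise.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The Eavesdropper's Observation in $W^\star$}
\label{table:eve}
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
Label $T$&1&2&3&4&5&6&7\\\hline
Probability&$2/9$&$1/9$&$1/9$&$2/9$&$1/9$&$1/9$&$1/9$\\\hline
Observation&$(A,DN)$&$A$&$AD$&$(B,DN)$&$B$&$BD$&$(B,\ind_{\{A\ne B\}}DN)$\\\hline
\end{tabular}
\end{table}

Suppose $A$ and $B$ are uniform, the pair is independent of $D$, and $\bbE[AB]=\rho$. Then the eavesdropper learns about $D$ only through glimpses, which occur with probability $1/2-\rho/18$. She is exactly as strong as the receiver at $\rho=0$ and is weaker for every $\rho>0$. Independent transmitters can make $A=B$ more likely by making both signs predictable, but labels~3 and~6 then leak the data.

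\subsubsection{Entangled State}
For an integer $r\ge1$, consider the following state of local dimension $r+1$ and the following vectors indexed by $a\in\{\pm1\}^r$:
\begin{equation}
\ket{\Psi_r}\triangleq\frac1{\sqrt2}\ket{00}+\frac1{\sqrt{2r}}\sum_{t=1}^r\ket{tt},\qquad \ket{v_a}\triangleq\ket0+\sum_{t=1}^ra_t\ket t.\label{eq:state}
\end{equation}
The operators $2^{-r}\ket{v_a}\bra{v_a}$ sum to the identity. If both transmitters apply this POVM, their outcomes have the distribution
\begin{equation}
p(a,b)=\frac{4^{-r}}2\Big(1+\frac1{\sqrt r}\sum_{t=1}^ra_tb_t\Big)^2.\label{eq:ab}
\end{equation}
Each outcome is uniform, and $\bbE[A_tB_t]=1/\sqrt r$ for every $t$. Thus $\log(r+1)$ qubits remove $\sqrt r/18$ of the eavesdropper's glimpses on average.

\subsubsection{Main Result}
\begin{theorem}
\label{thm:example}
The channel $W^\star$ is a zero-secrecy channel. For all integers $r,j\ge1$, it admits an $(n,\ell,\epsilon)$ code that uses $k$ qubits, where
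\[
k=j\log(r+1),\qquad n=jr,\qquad \ell=\Big\lceil\frac{j\sqrt r}{1000}\Big\rceil,\qquad\epsilon=21\cdot2^{-j/10^6}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:example}. The shared state consists of $j$ copies of $\ket{\Psi_r}$, and only Transmitter~1 has a message. We have not tried to optimize the constants.

\begin{corollary}[Exponential Secrecy]
\label{cor:exp}
Let $0<\epsilon\le1/8$ and $j\triangleq\lceil10^6\log(21/\epsilon)\rceil$. For $k\ge j$, let $\ell^\star$ be the largest $\ell$ for which $W^\star$ admits an $(n,\ell,\epsilon)$ code using $k$ qubits, for some $n$. Then
\[
2^{k/(2j)}\le\ell^\star\le17\cdot2^k+4.
\]
With $k$ classical bits, the corresponding quantity is at most $(k+2)/(1-2\epsilon)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:example} with $r=2^{\lfloor k/j\rfloor}-1\ge2^{k/j}/4$. The upper bounds follow from Theorem~\ref{thm:converse}.
\end{proof}

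\begin{remark}[Vanishing Error and Leakage]
Take $j=10^6\lceil\log(r+1)\rceil$ and let $r\to\infty$. Then $k=O(\log^2n)$, $\ell\ge\sqrt n$ and $\epsilon\ell\to0$. Lemma~\ref{lem:leak} in Appendix~\ref{app:converse} gives $\max_{p_M}\bbI(M;Z^n)\to0$. Hence $O(\log^2n)$ qubits protect $\sqrt n$ bits under the security criterion of~\cite{ZW}. Classical transmitters need $(1-o(1))\sqrt n$ shared bits for a message of this length, at any block length.
\end{remark}

\subsection{Resources with Limited Rate}
\begin{theorem}
\label{thm:rate}
Every $(n,\ell,\epsilon)$ code for $W^\star$ that uses $k$ qubits, with $\epsilon<1/2$, satisfies $(1-2\epsilon)\ell\le3\sqrt{nk}+2$. For $0<\theta\le1$, the capacities of $W^\star$ satisfy
\[
\CCR(\theta)\le\theta,\qquad\frac1{2500}\sqrt{\frac\theta{\log(2/\theta)}}\le\CET(\theta)\le3\sqrt\theta.
\]
\end{theorem}
The proof is in Appendix~\ref{app:rate}. The first bound shows that, for their values of $n$ and $k$ and for $\epsilon\le1/8$, the codes of Theorem~\ref{thm:example} have optimal message length up to a factor $O(\sqrt{\log(r+1)})$.

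\begin{corollary}[Unbounded Secrecy at a Fixed Entanglement Rate]
For every $\theta>0$ and $R>0$, there is a zero-secrecy channel with $\CCR(\theta)\le\theta$ and $\CET(\theta)\ge R$.
\end{corollary}
\begin{proof}
Regard $L\ge\theta$ uses of $W^\star$ as one use of a new channel. This is a zero-secrecy channel, and its capacities at rate $\theta$ are $L$ times those of $W^\star$ at rate $\theta/L$. The classical one is at most $\theta$. The entangled one is at least $\sqrt{L\theta/\log(2L/\theta)}/2500$, which is unbounded in $L$.
\end{proof}

\section{Simulation of the Legitimate Receiver}
\label{sec:simulation}
No fixed processing of $Z$ reproduces $Y$, since correlated inputs would then give no secrecy either. We use instead a comparison that is adapted to the distribution of the jamming sequence. It rests on a single-letter inequality.

For signs $D,B$, let $\Gamma(D,B)$ be the channel that outputs $(B,DN)$, $B$ or $BD$ with probabilities $1/2$, $1/4$ and $1/4$, and indicates which case occurred. Labels~1--3 of Table~\ref{table:eve} form $\Gamma(D,A)$ and labels~4--6 form $\Gamma(D,B)$. Each group has probability $4/9$.

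\begin{lemma}
\label{lem:tangent}
Let $|\sigma|\le1/4$ and $p_\sigma(b)\triangleq(1+\sigma b-2\sigma^2)/2$. For every joint distribution of $(U,D,B)$,
\[
\bbI\big(U;G_{p_\sigma(B)}(D)\big)\le\bbI\big(U;\Gamma(D,B)\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:tangent}. Informally, the eavesdropper may bet a stake $\sigma$ on the jamming sign. Her glimpse probability changes linearly with the outcome, and she pays a fee quadratic in the stake. The channel on the left factorizes as in~\eqref{eq:factor}, although $\Gamma$ does not. Its outputs can therefore be used to predict future jamming signs without knowing the data.

\begin{lemma}[Simulation Lemma]
\label{lem:simulation}
For every distribution $\pi$ on $\{\pm1\}^n$, there is a channel $K_\pi$ from $(X_1^n,B^n)$ to $\hat Y^n\in\{0,\pm1\}^n$ such that:
\begin{enumerate}
\item $\bbI(U;\hat Y^n)\le\bbI(U;Z^n)$ for every joint distribution of $(U,X_1^n,B^n)$, where $Z^n$ is the eavesdropper's output in $W^\star$;
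\item for every $x_1^n$, the distribution $\sum_{b^n}\pi(b^n)K_\pi(\cdot|x_1^n,b^n)$ is that of $Y^n$ given $X_1^n=x_1^n$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:simulation}. At each time, the simulation computes the conditional mean $\beta$ of the next sign $B_t$ and bets $\beta/4$ on both $A_t$ and $B_t$. The bet on $A_t$ cancels the effect of label~7, and the expected winnings on $B_t$ pay both fees. Part~1 does not assume independent inputs, so the lemma also yields the converse in Theorem~\ref{thm:rate}.

\begin{remark}[Source of the Advantage]
Lemma~\ref{lem:tangent} with $\sigma=0$ gives $\bbI(U;Z)\ge\frac49\bbI(U;DN)$, while $\bbI(U;Y)=\frac12\bbI(U;DN)$. By~\cite{CK}, even one encoder controlling both inputs has secrecy capacity at most $\kappa/18$. Setting $A=B$ equal to a shared uniform sign attains this value, so $\CET(\theta)=\CCR(\theta)=\kappa/18$ for $\theta\ge1$. Without secrecy, the sum capacity is $\kappa/2$ with or without entanglement. Moreover, the measurements in~\eqref{eq:state} do not depend on the message. Unlike the advantage in~\cite{ZW}, ours involves no Bell violation and appears only when the resource is limited.
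\end{remark}

\section{Conclusion}
\label{sec:conclusion}
On a MAC-WTC of zero secrecy capacity, classical resources shared by the transmitters obey Shannon's bound. Entanglement can exceed that bound exponentially on a small fixed channel, and for tolerances $\epsilon\le1/8$ it cannot exceed it more than exponentially.

Two gaps remain. We have not determined the best constant in the exponent: our lower bound on it is of order $1/\log(1/\epsilon)$ and our upper bound is one. The bounds in Theorem~\ref{thm:rate} also differ by a factor of order $\sqrt{\log(2/\theta)}$. In addition, our state is not maximally entangled for $r>1$, and we do not know whether EPR pairs alone give exponential secrecy on $W^\star$.

\appendices
\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
We begin with two standard facts.

\begin{lemma}
\label{lem:zero}
A MAC-WTC is a zero-secrecy channel if and only if
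\begin{equation}
\bbI(U_1,U_2;Y^n)\le\bbI(U_1,U_2;Z^n)\label{eq:zero}
\end{equation}
for every $n$ and all independent pairs $(U_1,X_1^n)$ and $(U_2,X_2^n)$.
\end{lemma}
\begin{proof}
If~\eqref{eq:zero} holds, take $U_i=M_i$ and apply Fano's inequality. If it fails, the chain rule shows that either $\bbI(U_1;Y^n)>\bbI(U_1;Z^n)$, or $\bbI(U_2;Y^n|U_1=u)>\bbI(U_2;Z^n|U_1=u)$ for some $u$. In the first case, let Transmitter~2 send independent blocks drawn from $p_{X_2^n}$. In the second, let Transmitter~1 send independent blocks drawn from $p_{X_1^n|U_1=u}$. The other transmitter then faces a point-to-point wiretap channel that is memoryless across blocks. The semantic-security capacity of such a channel is the maximum of $\bbI(U;Y^n)-\bbI(U;Z^n)$ over the joint distribution of $U$ and the input block~\cite{CK,GCP}, and this is positive.
\end{proof}

\begin{lemma}
\label{lem:leak}
An $(n,\ell,\epsilon)$ code with $\epsilon\le1/2$ satisfies $\bbI(M;Z^n)\le\epsilon\ell+h(\epsilon)$ for every $p_M$.
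\end{lemma}
\begin{proof}
Let $\delta\triangleq\bbV(p_{MZ^n},p_M\times q)\le\epsilon$. There are distributions $p_0,p_1,p_2$ with $p_{MZ^n}=(1-\delta)p_0+\delta p_1$ and $p_M\times q=(1-\delta)p_0+\delta p_2$. Conditioning on the mixture component in each case gives
\[
\bbH(M|Z^n)\ge(1-\delta)\bbH_{p_0}(M|Z^n),\qquad\bbH(M)\le(1-\delta)\bbH_{p_0}(M|Z^n)+\delta\ell+h(\delta).
\]
Subtracting proves the claim.
\end{proof}

For a code with uniform $M$, define $\Delta\triangleq\bbI(M;Y^n)-\bbI(M;Z^n)$. Fano's inequality and Lemma~\ref{lem:leak} give
\begin{equation}
(1-2\epsilon)\ell\le\Delta+2.\label{eq:delta}
\end{equation}

\subsection{Classical Resources}
Given $S=s$, the two transmitters are independent, so~\eqref{eq:zero} applies. Therefore
\[
\bbI(M;Y^n)\le\bbI(M;S)+\bbI(M;Y^n|S)\le\bbI(M;S)+\bbI(M;Z^n|S)\le\bbI(M;Z^n)+\bbH(S).
\]
Thus $\Delta\le k$, and Part~1 follows from~\eqref{eq:delta}.

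\subsection{Entangled Resources}
The unit sphere of the Hilbert space of $E_2$ lies in a real space of dimension at most $2^{k+1}$. By the usual volume argument, it has a Euclidean $1/8$-net of at most $17^{2^{k+1}}$ unit vectors.

Given $(m_1,x_1^n)$, the system $E_2$ is in a known conditional state. Draw an eigenvector $\phi$ of that state with probability equal to its eigenvalue. The input distribution of the code is then obtained by drawing $x_2^n$ with probability $\bra\phi L^{(m_2)}_{x_2^n}\ket\phi$.

Let $S$ be a net point nearest to $\phi$, and modify the code by drawing $x_2^n$ with probability $\bra SL^{(m_2)}_{x_2^n}\ket S$ instead. The trace distance between the two pure states is at most $\|\phi-S\|\le1/8$. For every message pair, the input distribution therefore changes by at most $1/8$ in total variation. The result is an $(n,\ell,1/4)$ code in which $V_1$ and $V_2$ are independent given $S$. Part~1 gives $\ell/2\le2^{k+1}\log17+2$. Since $4\log17<17$, Part~2 follows.

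\subsection{Factorizing Eavesdropper}
In a code that uses $k$ qubits, $M_1$ is independent of $V_2$ and $M_2$ is independent of $V_1$. The Holevo bound~\cite{Holevo} states that measuring a system of dimension at most $2^k$ yields at most $k$ bits about its preparation. Hence
\begin{equation}
\bbI(V_1;V_2)=\bbI(V_1;X_2^n|M_2)\le k.\label{eq:holevo}
\end{equation}
Now,
\begin{align*}
\bbI(M;Y^n)&\overset{(a)}\le\bbI(M_1;Y^n|V_2)+\bbI(M_2;Y^n|V_1)\\
&\overset{(b)}\le\bbI(M_1;Z^n,V_2)+\bbI(M_2;Z^n,V_1)\\
&\overset{(c)}=\bbI(M;Z^n)+\bbI(M_1;V_2|Z^n)+\bbI(X_1^n;M_2|M_1,Z^n)\\
&\le\bbI(M;Z^n)+\bbI(V_1;V_2|Z^n),
\end{align*}
where
\begin{itemize}
\item[$(a)$] uses the chain rule and the two independence relations;
\item[$(b)$] uses~\eqref{eq:zero} conditionally on $V_2$ and on $V_1$, each of which fixes one input;
\item[$(c)$] uses the chain rule and the independence of $M_1$ and $M_2$.
\end{itemize}
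Let $P$ be the distribution of $(V_1,V_2,Z^n)$. Let $Q$ be the corresponding distribution when $P_{V_1V_2}$ is replaced by $P_{V_1}\times P_{V_2}$. By~\eqref{eq:factor}, each $Q_{V_1V_2|Z^n=z^n}$ is a product distribution. Mutual information is the least relative entropy from a product distribution, so
\[
\bbI(V_1;V_2|Z^n)\le\bbD\big(P_{V_1V_2|Z^n}\|Q_{V_1V_2|Z^n}\,|\,P_{Z^n}\big)\le\bbD(P\|Q)=\bbI(V_1;V_2)\le k.
\]
Thus $\Delta\le k$, and Part~3 follows from~\eqref{eq:delta}.

\section{Proof of Theorem~\ref{thm:example}}
\label{app:example}
\subsection{Zero Secrecy Capacity}
Let $(U_1,X_1^n)$ and $(U_2,B^n)$ be independent, and apply Lemma~\ref{lem:simulation} with $\pi=p_{B^n}$. By Part~2 of that lemma, $(U_1,\hat Y^n)$ has the same distribution as $(U_1,Y^n)$. Since $Y^n$ depends only on $X_1^n$, Part~1 gives
\[
\bbI(U_1,U_2;Y^n)=\bbI(U_1;Y^n)=\bbI(U_1;\hat Y^n)\le\bbI(U_1;Z^n)\le\bbI(U_1,U_2;Z^n).
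\]
By Lemma~\ref{lem:zero}, $W^\star$ is a zero-secrecy channel.

\subsection{The Induced Wiretap Channel}
The transmitters measure $j$ copies of $\ket{\Psi_r}$ and use the outcomes as $A^n$ and $B^n$. Put $C_t\triangleq A_tB_t$. By~\eqref{eq:ab}, $A^n$ is uniform and independent of $C^n$. The $j$ blocks of $C^n$ are independent, each with distribution
\begin{equation}
p(c)=2^{-r}\Big(1+\frac1{\sqrt r}\sum_tc_t+\frac1r\sum_{i<t}c_ic_t\Big).\label{eq:c}
\end{equation}
Let $F_t\in\{0,1\}$ indicate that the eavesdropper gets a glimpse at time $t$. This happens if $T_t\in\{1,4\}$, or if $T_t=7$ and $C_t=-1$. Given $C^n$, the $F_t$ are independent, with
\begin{equation}
\bbP(F_t=1|C^n)=\frac12-\frac{C_t}{18}.\label{eq:F}
\end{equation}

Fix a data sequence $d^n$ and put $\tilde Z_t\triangleq F_td_tN_t$. The output $Z^n$ consists of $\tilde Z^n$, the labels $T^n$, and one further sign at each time. That sign is $A_t$ times a function of $(T_t,C_t,d_t)$. The vector of these signs is therefore uniform and independent of $(T^n,\tilde Z^n)$. Also, given $\tilde Z^n$, the labels have the distribution $p_{T^n|F^n}$, which does not involve $d^n$. Hence $Z^n$ is obtained from $\tilde Z^n$ through a channel that does not depend on $d^n$, and it suffices to prove secrecy against $\tilde Z^n$.

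For uniform $D^n$, the two channels $D^n\to Y^n$ and $D^n\to\tilde Z^n$ have the same information density,
\[
\imath(d^n;y^n)=\sum_{t=1}^n\log(1+d_ty_t/2).
\]
Write $\imath_Y\triangleq\imath(D^n;Y^n)$ and $\imath_Z\triangleq\imath(D^n;\tilde Z^n)$. Each glimpse contributes an independent copy of $\xi\triangleq\log(1+N/2)\in\{-1,\log\frac32\}$, and $\bbE\xi=\kappa$. Define
\[
w\triangleq\frac{j\sqrt r}{1000},\qquad\tau_Y\triangleq\frac{\kappa n}2-w,\qquad\tau_Z\triangleq\frac{\kappa n}2-4w.
\]

\subsection{Tail Bounds}
For real $\lambda$, let $\mu\triangleq\bbE e^{\lambda\xi}$. Each summand of $\imath_Y$ has mean $\kappa/2$ and lies in an interval of length $\log3$. Since $(\log3)^2/8<1/3$, Hoeffding's lemma bounds its moment generating function as
\begin{equation}
\frac{1+\mu}2\le\exp\Big(\frac{\lambda\kappa}2+\frac{\lambda^2}3\Big).\label{eq:hoeffding}
\end{equation}
The Chernoff bound then gives
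\begin{equation}
\bbP(\imath_Y\le\tau_Y)\le\exp\Big(-\frac{3w^2}{4n}\Big)=\exp\Big(-\frac{3j}{4\cdot10^6}\Big)\le2^{-j/10^6}.\label{eq:tailY}
\end{equation}

For the eavesdropper, take $\lambda=1/(100\sqrt r)$. By~\eqref{eq:F},
\[
\bbE\big[e^{\lambda\imath_Z}\big|C^n\big]=\Big(\frac{1+\mu}2\Big)^n\prod_{t=1}^n(1-\zeta C_t),\qquad\zeta\triangleq\frac{\mu-1}{9(\mu+1)}=\frac19\tanh\Big(\frac{\ln\mu}2\Big).
\]
Jensen's inequality and $\xi\le0.585$ give $0.188\lambda\le\ln\mu\le0.585\lambda$. Since $0.99x\le\tanh x\le x$ on $[0,0.1]$, we obtain $\lambda/100\le\zeta\le\lambda/30$. By~\eqref{eq:c}, the expectation of the product over one block is
\[
1-\zeta\sqrt r+\frac{\zeta^2(r-1)}2\le\exp\Big(-10^{-4}+\frac{10^{-4}}{1800}\Big).
\]
Combining this with~\eqref{eq:hoeffding} and $n\lambda^2=10^{-4}j$ yields $\ln\bbE e^{\lambda\imath_Z}\le\lambda\kappa n/2-6\cdot10^{-5}j$. As $4\lambda w=4\cdot10^{-5}j$,
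\begin{equation}
\bbP(\imath_Z>\tau_Z)\le\exp(-2\cdot10^{-5}j)\le2^{-j/10^6}.\label{eq:tailZ}
\end{equation}

\subsection{Random Codebook, Error Probability and Security}
This step is standard wiretap coding by resolvability~\cite{Hayashi,Cuff}. Let $\ell=\lceil w\rceil$ and $\nu=\lceil\tau_Z+w\rceil$, which is positive because $n\ge1000w$. Draw independent uniform codewords $d^n(m,u)$ for $m\in[2^{\ell+1}]$ and $u\in[2^\nu]$. To send $m$, Transmitter~1 chooses $u$ uniformly and sets $D^n=d^n(m,u)$. The decoder looks for the unique pair with $\imath(d^n(m,u);Y^n)>\tau_Y$.

Let $e_m$ be the error probability for message $m$. A codeword independent of $Y^n$ passes the threshold with probability at most $2^{-\tau_Y}$. Since $\ell+1+\nu\le\tau_Y-w+3$, the average over codebooks satisfies
\begin{equation}
\bbE e_m\le\bbP(\imath_Y\le\tau_Y)+8\cdot2^{-w}.\label{eq:error}
\end{equation}

Let $q$ be the distribution of $\tilde Z^n$ for uniform $D^n$, and put
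\[
v_m\triangleq\bbV(p_{\tilde Z^n|M=m},q)=\frac12\sum_{z^n}q(z^n)\Big|2^{-\nu}\sum_u2^{\imath(d^n(m,u);z^n)}-1\Big|.
\]
For each $z^n$, the terms $2^\imath$ are independent and have mean one. Split each term according to whether $\imath>\tau_Z$, and center both parts. The parts with $\imath>\tau_Z$ contribute at most $\bbP(\imath_Z>\tau_Z)$ to $\bbE v_m$. The average of the other parts has variance at most $2^{\tau_Z-\nu}\le2^{-w}$. Hence
\begin{equation}
\bbE v_m\le\bbP(\imath_Z>\tau_Z)+\tfrac12\,2^{-w/2}.\label{eq:cover}
\end{equation}
Since $w\ge j/1000$, inequalities~\eqref{eq:tailY}--\eqref{eq:cover} give $\bbE[e_m+v_m]\le10.5\cdot2^{-j/10^6}$. Choose a codebook for which the average of $e_m+v_m$ over $m$ obeys this bound, and keep the better half of the messages. Each of the remaining $2^\ell$ messages has $e_m+v_m\le21\cdot2^{-j/10^6}$, as required.

\section{Proof of Theorem~\ref{thm:rate}}
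\label{app:rate}
\subsection{Achievability}
Let $x\triangleq2/\theta\ge2$ and $r\triangleq\lceil2x\log x\rceil$. Then $r+1\le x^4$, so $\log(r+1)\le4\log x\le\theta r$. Also, $r\le(5/\theta)\log(2/\theta)$. For block length $n$, apply Theorem~\ref{thm:example} with $j=\lfloor n/r\rfloor$ and fill the remaining positions with fixed symbols. The code uses at most $n\theta$ qubits. Its tolerance $\epsilon$ decays exponentially in $n$, so Lemma~\ref{lem:leak} gives semantic security. Its rate tends to
\[
\frac1{1000\sqrt r}\ge\frac1{2500}\sqrt{\frac\theta{\log(2/\theta)}}.
\]

\subsection{Converse}
Consider a code that uses $k$ qubits. Let $P$ be the distribution of $(V_1,B^n)$ and let $Q\triangleq P_{V_1}\times P_{B^n}$. Extend both to $\hat Y^n$ through the channel $K_\pi$ of Lemma~\ref{lem:simulation}, with $\pi=P_{B^n}$. By~\eqref{eq:holevo}, $\bbD(P\|Q)\le k$.

Under $Q$, the pair $(V_1,\hat Y^n)$ is distributed as $(V_1,Y^n)$ is in the code. Therefore the function
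\[
\varphi(m_1,y^n)\triangleq\log\frac{Q(y^n|m_1)}{Q(y^n)}=\log\frac{\bbE\big[\prod_t(1+D_ty_t/2)\,\big|\,M_1=m_1\big]}{\bbE\big[\prod_t(1+D_ty_t/2)\big]}
\]
satisfies $\bbE_Q\varphi=\bbI(M_1;Y^n)=\bbI(M;Y^n)$. The last equality holds because $M_2$ is independent of $V_1$ and $Y^n$ depends only on $X_1^n$. Under $P$, Part~1 of Lemma~\ref{lem:simulation} and data processing give
\[
\bbI(M;Z^n)\ge\bbI_P(M_1;\hat Y^n)=\bbE_P\varphi+\bbD(P_{M_1\hat Y^n}\|Q_{M_1\hat Y^n})-\bbD(P_{\hat Y^n}\|Q_{\hat Y^n})\ge\bbE_P\varphi.
\]
Let $\bar\varphi(V_1)\triangleq\bbE_Q[\varphi|V_1]$. Since $P_{V_1}=Q_{V_1}$, we have shown that $\Delta\le\bbE_P[\bar\varphi-\varphi]$.

Changing one coordinate of $y^n$ changes each product above by a factor of at most $3$, and hence changes $\varphi$ by less than $4$. Under $Q$, the coordinates of $\hat Y^n$ are independent given $V_1$. The bounded differences inequality, in its moment generating function form~\cite{BLM}, gives $\ln\bbE_Qe^{\lambda(\bar\varphi-\varphi)}\le2n\lambda^2$. By the variational formula for relative entropy, for every $\lambda>0$,
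\[
\lambda\Delta\le\bbD(P\|Q)\ln2+\ln\bbE_Qe^{\lambda(\bar\varphi-\varphi)}\le k\ln2+2n\lambda^2.
\]
Optimizing over $\lambda$ gives $\Delta\le\sqrt{8nk\ln2}\le3\sqrt{nk}$. The finite-length bound follows from~\eqref{eq:delta}. Taking $k=n\theta$ and applying Fano's inequality gives $\CET(\theta)\le3\sqrt\theta$. In the same way, the bound $\Delta\le k$ of Appendix~\ref{app:converse} gives $\CCR(\theta)\le\theta$.

\section{Proof of Lemma~\ref{lem:tangent}}
\label{app:tangent}
Write $G$ for the channel $(d,b)\mapsto G_{p_\sigma(b)}(d)$. We first show that, for every real function $f$ of the output of $G$, there is a function $g$ of the output of $\Gamma$ such that
\begin{equation}
\bbE[g|d,b]=\bbE[f|d,b],\qquad\bbE[g^2|d,b]\le\bbE[f^2|d,b]\qquad\text{for all }(d,b).\label{eq:estimator}
\end{equation}
Adding the same constant to $f$ and $g$ preserves~\eqref{eq:estimator}, so assume $f(0)=0$. Write $f(y)=f_0+f_1y$ for $y=\pm1$. For a fixed input $(d,b)$, put
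\[
u\triangleq\bbE f(dN)=f_0+\frac{f_1d}2,\qquad v\triangleq\bbE f(dN)^2=f_0^2+f_1^2+f_0f_1d\ge\frac{f_0^2+f_1^2}2.
\]
With $c\triangleq1-2\sigma^2$, we have $\bbE[f|d,b]=\frac12(c+\sigma b)u$ and $\bbE[f^2|d,b]=\frac12(c+\sigma b)v$. Define
\[
g\triangleq\begin{cases}(c+\sigma B/2)\,f(DN)&\text{if $(B,DN)$ is observed},\\\sigma f_0B&\text{if $B$ is observed},\\\sigma f_1BD/2&\text{if $BD$ is observed}.\end{cases}
\]
Its first two moments are
\begin{align*}
\bbE[g|d,b]&=\tfrac12\big(c+\tfrac{\sigma b}2\big)u+\tfrac14\sigma bu=\tfrac12(c+\sigma b)u,\\
\bbE[g^2|d,b]&=\tfrac12\big(c+\tfrac{\sigma b}2\big)^2v+\tfrac{\sigma^2}4\big(f_0^2+\tfrac{f_1^2}4\big)\le\tfrac12\big(c^2+c\sigma b+\tfrac54\sigma^2\big)v.
\end{align*}
Since $c+\sigma b\ge5/8$,
\[
\bbE[f^2|d,b]-\bbE[g^2|d,b]\ge\tfrac12\sigma^2v\big(2(c+\sigma b)-\tfrac54\big)\ge0.
\]
This proves~\eqref{eq:estimator}.

The rest is the known concavity criterion for less noisy channels~\cite{vanDijk,MP}. Let $p$ be a strictly positive distribution of $x=(d,b)$, and let $\delta$ be a real function of $x$ with sum zero. For any channel $K$,
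\[
-\ln2\,\frac{\partial^2}{\partial\tau^2}\bbH\big((p+\tau\delta)K\big)\Big|_{\tau=0}=\sum_z\frac{(\delta K)(z)^2}{(pK)(z)}=\max_g\sum_x\Big(2\delta(x)\bbE_K[g|x]-p(x)\bbE_K[g^2|x]\Big).
\]
By~\eqref{eq:estimator}, this maximum is at least as large for $K=\Gamma$ as for $K=G$. Thus $\Phi(p)\triangleq\bbH(p\Gamma)-\bbH(pG)$ is concave in the interior of the simplex, and by continuity on all of it. Jensen's inequality now gives
\[
\bbI(U;\Gamma(D,B))-\bbI\big(U;G_{p_\sigma(B)}(D)\big)=\Phi(p_{DB})-\bbE\,\Phi(p_{DB|U})\ge0.
\]

\section{Proof of Lemma~\ref{lem:simulation}}
\label{app:simulation}
\subsection{A Family of Auxiliary Channels}
For $\beta\in[-1,1]$, put $\sigma=\beta/4$. Let $\Lambda_\beta$ be the channel with input $(D,A,B)$ and output
\[
Z'=\begin{cases}\big(1,\,G_{p_\sigma(A)}(D)\big)&\text{with probability }4/9,\\\big(2,\,G_{p_\sigma(B)}(D)\big)&\text{with probability }4/9,\\\big(3,\,B,\,\ind_{\{A\ne B\}}DN\big)&\text{with probability }1/9.\end{cases}
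\]
Let $\hat Y$ be the last component of $Z'$. These channels have three properties.

\emph{Property 1:} For every joint distribution of $(U,X_1,B)$, we have $\bbI(U;Z')\le\bbI(U;Z)$. Indeed, both sides are averages over three cases, with weights $4/9,4/9,1/9$ that do not depend on the inputs. Lemma~\ref{lem:tangent} compares the first two cases, and the third is the same on both sides.

\emph{Property 2:} There are nonnegative functions with $\Lambda_\beta(z'|x_1,b)=f^\beta_{z'}(x_1)g^\beta_{z'}(b)$. In the first case, the probability depends only on $x_1$. In the second, it is $\frac49(1-p_\sigma(b))$ for $\hat Y=0$ and $\frac49p_\sigma(b)\bbP(dN=y)$ for $\hat Y=y\ne0$. In the third, the output $(3,b',y)$ has probability $\frac19\ind_{\{b=b'\}}\bbP(\ind_{\{a\ne b'\}}dN=y)$.

\emph{Property 3:} If $X_1=(d,a)$ is fixed and $\bbE B=\beta$, then $\hat Y$ is distributed as $G_{1/2}(d)$. Indeed, a nonzero $\hat Y$ is a glimpse of $d$, and its probability is
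\[
\frac49\cdot\frac12\Big(1+\frac{a\beta}4-\frac{\beta^2}8\Big)+\frac49\cdot\frac12\Big(1+\frac{\beta^2}4-\frac{\beta^2}8\Big)+\frac19\cdot\frac{1-a\beta}2=\frac12.
\]

\subsection{Adaptive Construction}
For $t=1,\dots,n$, generate $Z'_t$ by passing the $t$th input pair through $\Lambda_{\beta_t}$, where
\[
\beta_t\triangleq\frac{\sum_{b^n}b_t\,\pi(b^n)\prod_{i<t}g^{\beta_i}_{Z'_i}(b_i)}{\sum_{b^n}\pi(b^n)\prod_{i<t}g^{\beta_i}_{Z'_i}(b_i)}.
\]
Set $\beta_t=0$ if the denominator vanishes. Then $\beta_t\in[-1,1]$ is a function of $Z'^{\,t-1}$ alone. Let $K_\pi$ be the resulting channel from the inputs to $\hat Y^n$.

To prove Part~2, fix $x_1^n$ and draw $B^n$ from $\pi$. By Property~2, the factors that involve $x_1^n$ cancel in Bayes' rule, so $\bbE[B_t|Z'^{\,t-1}]=\beta_t$ almost surely. By Property~3, the conditional distribution of $\hat Y_t$ given $Z'^{\,t-1}$ is that of $G_{1/2}(d_t)$. The $\hat Y_t$ are therefore independent and distributed as the legitimate receiver's outputs.

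To prove Part~1, let $(U,X_1^n,B^n)$ be arbitrary, and generate $Z^n$ and $Z'^{\,n}$ independently given the inputs. We use the telescoping argument of~\cite{CK}. Put $J_t\triangleq(Z'^{\,t-1},Z_{t+1}^n)$, which determines $\beta_t$. Given $(U,X_1^n,B^n,J_t)$, the variables $Z_t$ and $Z'_t$ are produced from the $t$th input pair by the eavesdropper's channel and by $\Lambda_{\beta_t}$, respectively. Applying Property~1 conditionally on $J_t$ gives $\bbI(U;Z'_t|J_t)\le\bbI(U;Z_t|J_t)$. Adding $\bbI(U;J_t)$ to both sides,
\[
\bbI(U;Z'^{\,t},Z_{t+1}^n)\le\bbI(U;Z'^{\,t-1},Z_t^n).
\]
Chaining these inequalities over $t\in[n]$ yields $\bbI(U;\hat Y^n)\le\bbI(U;Z'^{\,n})\le\bbI(U;Z^n)$.

\end{document}
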